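# Duality for Bregman projections onto translated cones: the exact worst-case defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Legendre function on a Euclidean space and two interior points of its domain, Bauschke showed that the Bregman projection onto a translated closed convex cone is determined by a dual projection. The two optimal distances add up to the distance between the given points.

We consider any proper lower semicontinuous convex function $f$ on a real Banach space, and any $x_0\in\operatorname{dom}f$ and $y_0^*\in\operatorname{dom}f^*$, with the distance written in Fenchel–Young form. The two optimal values may then add up to more. We compute the supremum of this excess over all closed convex cones. This gives a necessary and sufficient condition for the duality to hold for all such cones, with infima and minimizing sequences in place of minima and minimizers. In a reflexive space, the formula involves only pairs of orthogonal lines. In a Euclidean space, it suffices to test rotations of the Lorentz cone.

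*Keywords:* Banach space; Bregman projection; Constraint qualification; Convex cone; Duality gap; Legendre function

## 1. Introduction

In all that follows, $X$ is a real Banach space and

$$f:X\to\,]-\infty,+\infty]\ \text{ is proper, convex and lower semicontinuous.}$$

We use the Bregman distance in its Fenchel–Young form

$$F(x,x^*)=f(x)+f^*(x^*)-\langle x^*,x\rangle\ge0 .$$

If $f$ has a gradient at $y$, then $F(x,\nabla f(y))$ is the usual distance $D_f(x,y)$. Fix

$$x_0\in\operatorname{dom}f\qquad\text{and}\qquad y_0^*\in\operatorname{dom}f^* .$$

This says only that $\Delta:=F(x_0,y_0^*)$ is finite. For a nonempty closed convex cone $K\subseteq X$, with positive dual cone $K^\oplus=\{u\in X^*:\inf\langle u,K\rangle\ge0\}$, put

$$R=x_0+K\qquad\text{and}\qquad T=y_0^*+K^\oplus .$$

A *Bregman projection* onto $R$ is a minimizer of $F(\cdot,y_0^*)$ over $R$. The dual problem is to minimize $F(x_0,\cdot)$ over $T$.

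Bauschke [2, Theorem 3.1], building on Della Pietra, Della Pietra and Lafferty [6], treated the case where $X$ is Euclidean, $f$ is Legendre, and $x_0$ and $y_0^*$ are interior points of the two domains. He proved that $\nabla f$ maps the projection to the dual solution, and that

$$F(x_0,y_0^*)=\inf F(R,y_0^*)+\inf F(x_0,T).\tag{1}$$

In [2, Remark 4.4] he asked for duality results without constraint qualifications.

*Our aim is to find exactly when (1) holds for all cones, and by how much it can fail otherwise.* Define the *defect* of $K$ by

$$\Gamma(K)=\inf F(R,y_0^*)+\inf F(x_0,T)-\Delta .$$

The main result is a formula for $\sup_K\Gamma(K)$ in which no cone appears. When $X$ is reflexive, it reads

$$\sup_K\Gamma(K)=\max\Big\{0,\ \sup_{\langle n,d\rangle=0}\big(\inf F(x_0+\mathbb Rd,y_0^*)+\inf F(x_0,y_0^*+\mathbb Rn)-\Delta\big)\Big\}.\tag{2}$$

Here $d$ ranges over the weak cluster points of $x_j/\|x_j\|$, where $\|x_j\|\to\infty$ within a sublevel set of $F(\cdot,y_0^*)$. The vector $n$ ranges over the corresponding directions for $F(x_0,\cdot)$. In a nonreflexive space, the directions lie in higher duals and one further term is needed. When the supremum vanishes, every dual minimizing sequence characterizes the projections.

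Identity (1) says that a Fenchel duality gap is zero, and many sufficient conditions for this are known; see [10, Theorem 31.4] and [1,14]. Combettes and Reyes [4] proved a Moreau decomposition of this type for Legendre functions on reflexive spaces, under interiority assumptions. Csiszár and Matúš [5] removed the primal constraint qualification for integral functionals with finitely many linear constraints. Criteria that involve both the objective and the constraints are given in [3].

The closest results in spirit are two converses. Ernst and Volle [8] characterize the objectives on a Euclidean space whose convex programs never have a duality gap. Ernst and Théra [7] show that the Moreau–Rockafellar–Robinson condition is, in a certain sense, necessary in Banach spaces. Those results are qualitative. The contribution here is the exact size of the worst gap at a prescribed pair $(x_0,y_0^*)$, boundary points included.

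Section 2 collects the tools, and Section 3 proves the main theorem. Section 4 turns to Euclidean spaces, where the extremal cones are explicit, and evaluates the formula for two families of Legendre functions.

## 2. Tools

We regard $X\subseteq X^{**}$ and $X^*\subseteq X^{***}$, and write $\langle\cdot,\cdot\rangle$ for all canonical pairings. Biconjugates are defined on the bidual. The closed unit ball of $X$ is $B$, and $\hat z=z/\|z\|$ for $z\neq0$. Finitely many terms of a sequence are discarded without comment.

### 2.1. Conjugate functions

The following statements are standard. The first two are forms of the Fenchel–Moreau theorem, and the third is a case of the sum formula; see [14, Chapter 2].

**Fact 2.1.** *Let $h$ be a proper convex function, bounded below, on a Banach space $Z$.*

(i) *The lower semicontinuous hull of $h$ is $h^{**}|_Z$. In particular, if $h(0)<+\infty$, there is a sequence $z_j\to0$ with $h(z_j)\to-\inf h^*$.*

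(ii) *The epigraph of $h^{**}$ is the weak\* closure of the epigraph of $h$.*

(iii) *$(h+\|\cdot\|)^*(w)=\min_{\|u-w\|\le1}h^*(u)$, and hence $(h+\|\cdot\|)^{**}=h^{**}+\|\cdot\|$.*

(iv) *If all sublevel sets of $h$ are bounded, then $h\ge\rho\|\cdot\|-C$ for some $\rho>0$ and $C\in\mathbb R$.*

**Lemma 2.2.** *Let $h$ be as in Fact 2.1, with $h(0)<+\infty$, and let $\psi\in Z^*$. There is a sequence $(a_m)$ with $\psi(a_m)\to0$ and $h(a_m)\to-\inf h^*(\mathbb R\psi)$.*

**Proof.** Apply Fact 2.1(i) to $s\mapsto\inf\{h(a):\psi(a)=s\}$, whose conjugate is $\mu\mapsto h^*(\mu\psi)$. □

### 2.2. Sequences

**Definition 2.3** (Escaping sequence). A sequence $(z_j)$ *escapes for $h$* if $\|z_j\|\to\infty$ and $\sup_jh(z_j)<+\infty$.

The next argument is Whitley's [13], from his proof of the Eberlein–Šmulian theorem.

**Lemma 2.4** (Selection). *Suppose $\xi\in X^{**}$ lies in the weak\* closure of each of the sets $A_1,A_2,\ldots\subseteq X$, and $\Phi\subseteq X^*$ is countable. There are $z_j\in A_j$ such that $z_j\to\xi$ pointwise on $\Phi$, and no point of $X\setminus\{\xi\}$ is a weak cluster point of $(z_j)$.*

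**Proof.** Given $z_1,\dots,z_{j-1}$, choose a finite subset $\Phi_j$ of the unit ball of $X^*$ such that

$$\max_{e\in\Phi_j}|\langle e,\zeta\rangle|\ge\tfrac12\|\zeta\|\qquad\text{for all }\zeta\in\operatorname{span}\{\xi,z_1,\dots,z_{j-1}\}.$$

Then choose $z_j\in A_j$ within $1/j$ of $\xi$ on $\Phi_1\cup\dots\cup\Phi_j$ and on the first $j$ elements of $\Phi$.

A weak cluster point $z\in X$ belongs to the closed span of the $z_j$. Hence $\frac12\|\xi-z\|\le\sup\{|\langle e,\xi-z\rangle|:e\in\bigcup_j\Phi_j\}=0$. □

**Lemma 2.5** (Mixing). *Let $h$ be a proper convex function on a Banach space $Z$, and let $\psi\in Z^*$. Suppose $(y_j)$ escapes for $h$ and $\psi(\hat y_j)\to0$. Suppose also that $h(a_m)$ and $\psi(a_m)$ have finite limits. Then there is a sequence $(z_j)$ with*

$$\|z_j\|\to\infty,\quad\|\hat z_j-\hat y_j\|\to0,\quad\limsup h(z_j)\le\lim h(a_m),\quad\lim\psi(z_j)=\lim\psi(a_m).$$

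**Proof.** Choose $r_j\to\infty$ so slowly that $\theta_j:=r_j/\|y_j\|\to0$ and $r_j\psi(\hat y_j)\to0$. Choose $m(j)\to\infty$ so slowly that $\|a_{m(j)}\|/r_j\to0$. Put $z_j=(1-\theta_j)a_{m(j)}+\theta_jy_j$. Then $z_j/r_j-\hat y_j\to0$, which gives the first two assertions. The others follow from convexity of $h$ and linearity of $\psi$. □

The last lemma is an argument of gliding hump type. It produces the extremal cones.

**Lemma 2.6** (Interlacing). *Let $(x_j)$ and $(w_i)$ be sequences of nonzero vectors in $X$ and $X^*$, with $\|w_i\|\to\infty$. Suppose that*

$$\lim_j\langle w_i,\hat x_j\rangle=0\ \text{ for every }i,\qquad\lim_i\langle\hat w_i,x_j\rangle=0\ \text{ for every }j.$$

*Then there is a closed convex cone $K$ with*

$$\liminf_j\operatorname{dist}(x_j,K)=0=\liminf_i\operatorname{dist}(w_i,K^\oplus).$$

**Proof.** Select terms alternately, in the order $w_1,x_1,w_2,x_2,\dots$, and relabel them. We can arrange that $\|w_i\|\ge i$ and

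$$|\langle w_i,x_j\rangle|\le\begin{cases}\sigma_j:=\|x_j\|/j&\text{if }i\le j,\\ \tau_i:=\|w_i\|/i&\text{if }i>j.\end{cases}$$

The sequences $(x_j/\sigma_j)$ and $(w_i/\tau_i)$ are unbounded. By the uniform boundedness principle, there are $e\in X^*$ and $z\in X$ with

$$\limsup_j\langle e,x_j\rangle/\sigma_j=+\infty=\limsup_i\langle w_i,z\rangle/\tau_i .$$

Since $\tau_i\ge1$, we can choose $i_1\le j_1<i_2\le j_2<\cdots$ such that

$$\langle e,x_{j_m}\rangle\ge m\sigma_{j_m}\qquad\text{and}\qquad\langle w_{i_m},z\rangle\ge m\tau_{i_m}+|\langle e,z\rangle| .$$

For all $l$ and $m$, it follows that

$$\Big\langle w_{i_l}+\frac el,\ x_{j_m}+\frac zm\Big\rangle\ge\langle w_{i_l},x_{j_m}\rangle+\frac ml\sigma_{j_m}+\frac lm\tau_{i_l}\ge0 .$$

Indeed, $\langle w_{i_l},x_{j_m}\rangle$ is at least $-\sigma_{j_m}$ when $l\le m$, and at least $-\tau_{i_l}$ when $l>m$. Let $K$ be the closed convex cone generated by the vectors $x_{j_m}+z/m$. Then $w_{i_l}+e/l\in K^\oplus$ for every $l$, and both assertions follow. □

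## 3. Duality for a translated cone

The assumptions in force are:

- $X$ is a real Banach space;
- $f$ is proper, convex and lower semicontinuous;
- $x_0\in\operatorname{dom}f$ and $y_0^*\in\operatorname{dom}f^*$.

Move the two points to the origin by setting

$$g(x)=F(x_0+x,y_0^*)-\Delta,\qquad\text{so that}\qquad g^*(u)=F(x_0,y_0^*+u).$$

Then $g(0)=0$, $\inf g=-\Delta$, $\inf g^*=0$, and

$$\Gamma(K)=\inf g(K)+\inf g^*(K^\oplus).$$

**Definition 3.1** (The constant $\kappa$). Let $\mathcal D\subseteq X^{**}$ consist of the weak\* cluster points of the sequences $(\hat x_j)$, where $(x_j)$ escapes for $g$. Let $\mathcal N\subseteq X^{***}$ be defined in the same way from $g^*$. For $\xi\in X^{**}$ and $\nu\in X^{***}$, with $n=\nu|_X\in X^*$, write

$$\xi\perp\nu\quad\text{if}\quad\langle\nu,\xi\rangle=\langle n,\xi\rangle=0,$$

and put

$$\alpha(\xi)=\inf g(X\cap\mathbb R\xi),\qquad\beta(\nu)=\inf g^*(\mathbb Rn).$$

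The constant $\kappa$ is the supremum of $0$ and all numbers of the following two types:

(A) $\alpha(\xi)+\beta(\nu)$, where $\xi\in\mathcal D$, $\nu\in\mathcal N$ and $\xi\perp\nu$;

(B) $-g^{**}(\xi)$, where $\xi\in X^{**}\setminus X$ and $\xi\perp\nu$ for some $\nu\in\mathcal N$.

Note that $\alpha\le0$, that $\alpha(\xi)=0$ for $\xi\notin X$, and that $0\le\kappa\le\Delta$. If $X$ is reflexive, type (B) does not occur and $\kappa$ is the right side of (2).

**Theorem 3.2** (Duality with the exact defect). *Every closed convex cone $K$ satisfies $0\le\Gamma(K)\le\kappa$, and*

$$\sup_K\Gamma(K)=\kappa .$$

*The following are equivalent:*

(a) *$\kappa=0$.*

(b) *Identity (1) holds for every closed convex cone $K$.*

(c) *For every such $K$, all minimizing sequences $(r_i)$ for $F(\cdot,y_0^*)$ on $R$ and $(t_i)$ for $F(x_0,\cdot)$ on $T$ satisfy $F(r_i,t_i)\to0$ and $\langle t_i-y_0^*,r_i-x_0\rangle\to0$.*

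*Suppose these conditions hold, and let $(t_i)$ be any dual minimizing sequence. Then a point $\bar x\in R\cap\operatorname{dom}f$ is a Bregman projection if and only if it satisfies either one of:*

(i) *$F(\bar x,t_i)\to0$ and $\langle t_i-y_0^*,\bar x-x_0\rangle\to0$.*

(ii) *$\limsup_iF(r,t_i)+F(\bar x,y_0^*)\le F(r,y_0^*)$ for every $r\in R$.*

*Moreover, whatever the value of $\kappa$, every lower semicontinuous convex $\varphi:X\to[0,+\infty]$ with $\varphi(0)=0$ satisfies*

$$0\le\inf_{x\in X}\big(g(x)+\varphi(x)\big)+\inf_{u\in X^*}\big(g^*(u)+\varphi^*(-u)\big)\le\kappa .\tag{3}$$

**Proof.** We prove (3), then construct cones whose defects approach $\kappa$, and finally derive the characterizations.

**Part I: the upper bound.** Denote the two infima in (3) by $p$ and $q$. They are finite, $p\le0$, and $p+q\ge0$ by the Fenchel–Young inequality. Assume $p+q>0$.

The function $V(z)=\inf_x\big(g(x)+\varphi(x-z)\big)$ is convex and bounded below. It satisfies $V(0)=p$ and $V^*(u)=g^*(u)+\varphi^*(-u)$. Fact 2.1(i) gives sequences $(x_j)$ and $(k_j)$ with

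$$\varepsilon_j:=\|x_j-k_j\|\to0\qquad\text{and}\qquad g(x_j)+\varphi(k_j)\to-q .$$

Thus $g(x_j)$ and $\varphi(k_j)$ are bounded, and $\limsup g(x_j)\le-q$. The sequence $(x_j)$ has no weak cluster point $x\in X$, since such a point would give $p\le g(x)+\varphi(x)\le-q$.

To obtain a dual sequence, put $W(z)=\inf_x\big(g(x)+\|x\|+\varphi(x-z)\big)$. By Fact 2.1(iii),

$$W^*(w)=\min_{\|u-w\|\le1}g^*(u)+\varphi^*(-w).$$

We claim that $W^*$ has an unbounded sublevel set. Otherwise Fact 2.1(iv) gives $W^{**}\le C$ on $\rho B$, for some $\rho>0$ and $C$. By Fact 2.1(i), $\rho B$ then lies in the closure of $M=\{x-k:(x,k)\in G\}$, where

$$G=\{(x,k):g(x)+\|x\|+\varphi(k)\le C+1,\ \|x-k\|\le2\rho\}$$

is closed, convex and bounded.

We now use the iteration from the open mapping theorem. Given $z_1\in\rho B$, choose successively $m_l\in M$ such that $z_{l+1}:=2(z_l-m_l)\in\rho B$. Then $z_1/2=\sum_l2^{-l}m_l$. This point belongs to $M$, because the corresponding series of points of $G$ converges in $G$. Hence $V\le C+1$ on $\frac\rho2B$, so $V$ is continuous at $0$. Fact 2.1(i) gives $p=-q$, a contradiction. The claim is proved.

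Both terms of $W^*$ are nonnegative. The claim therefore provides $(u_i)$ escaping for $g^*$ and $(w_i)$ such that $\|u_i-w_i\|\le1$ and $\varphi^*(-w_i)$ is bounded. By the Fenchel–Young inequality, there is $C'>0$ with $\langle u_i,x_j\rangle\le C'$ and $\langle w_i,k_j\rangle\ge-C'$ for all $i,j$. Since

$$\langle u_i,x_j\rangle=\langle w_i,k_j\rangle+\langle u_i-w_i,k_j\rangle+\langle u_i,x_j-k_j\rangle,$$

we obtain

$$|\langle u_i,x_j\rangle|\le C'+\|k_j\|+\varepsilon_j\|u_i\| .\tag{4}$$

Let $\nu\in\mathcal N$ be a weak\* cluster point of $(\hat u_i)$, and put $n=\nu|_X$. By (4), $|\langle n,x_j\rangle|\le\varepsilon_j$.

After passing to a subsequence, either $(x_j)$ is bounded or $\|x_j\|\to\infty$. Let $\xi\in X^{**}$ be a weak\* cluster point of $(x_j)$ in the first case, and of $(\hat x_j)$ in the second. In both cases $\langle n,\xi\rangle=0$, and (4) shows that $\sup_i|\langle u_i,\xi\rangle|<\infty$. Thus $\xi\perp\nu$.

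In the first case, $\xi\notin X$ and $g^{**}(\xi)\le-q$. Hence $p+q\le q\le-g^{**}(\xi)\le\kappa$.

In the second case, $\xi\in\mathcal D$. The inequality $g^*(\mu n)\ge\mu\langle n,x_j\rangle-g(x_j)$ gives $q\le\beta(\nu)$. It remains to show $p\le\alpha(\xi)$, which is clear if $\xi\notin X$. Suppose $\xi\in X$ and $\lambda\ge0$. Then $\lambda\xi$ is a weak cluster point of both $\lambda x_j/\|x_j\|$ and $\lambda k_j/\|x_j\|$. Convexity and lower semicontinuity yield $g(\lambda\xi)\le0$ and $\varphi(\lambda\xi)=0$. Since $g(0)=0$, we also have $g(-\lambda\xi)\ge0$. Therefore $p\le\inf g(\mathbb R_+\xi)=\alpha(\xi)$.

This proves (3). Taking $\varphi$ to be the indicator function of $K$ gives $0\le\Gamma(K)\le\kappa$.

**Part II: sharpness.** Let $\nu\in\mathcal N$ be a weak\* cluster point of $(\hat v_i)$, where $(v_i)$ escapes for $g^*$, and put $n=\nu|_X$. Let $\xi\perp\nu$ be as in (A) or (B). Put $q_0=\beta(\nu)$ in case (A). Put $q_0=-g^{**}(\xi)$ in case (B), where we may assume that this number is finite. In both cases, the number occurring in Definition 3.1 is $\alpha(\xi)+q_0$. Given $\varepsilon>0$, we shall find $K$ with

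$$\inf g(K)\ge\alpha(\xi)-\varepsilon\qquad\text{and}\qquad\inf g^*(K^\oplus)\ge q_0 .\tag{5}$$

*Step 1: a primal sequence.* We construct $(x_j)$, a weak\* cluster point $\delta$ of $(\hat x_j)$, and $c>0$ such that

$$\inf_j\|x_j\|>0,\qquad\limsup g(x_j)\le-q_0,\qquad\langle n,x_j\rangle\to0,\tag{6}$$

$$\alpha(\delta)\ge\alpha(\xi),\qquad\langle v_i,\delta\rangle=c\langle v_i,\xi\rangle\ \text{ for all }i.\tag{7}$$

Let $\Phi=\{n,v_1,v_2,\dots\}$.

In case (A), $\xi$ is a weak\* cluster point of $(\hat y_j)$ for some $(y_j)$ escaping for $g$. Apply Lemma 2.4 with $A_j=\{\hat y_l:l\ge j\}$. We may then assume that $\hat y_j\to\xi$ on $\Phi$, and that each weak\* cluster point of $(\hat y_j)$ either equals $\xi$ or lies outside $X$. In particular, $\langle n,\hat y_j\rangle\to0$. Lemma 2.2 provides $(a_m)$ with $g(a_m)\to-q_0$ and $\langle n,a_m\rangle\to0$. Lemma 2.5 now gives $(x_j)$ satisfying (6), with $\|\hat x_j-\hat y_j\|\to0$. Any weak\* cluster point $\delta$ of $(\hat x_j)$ satisfies (7) with $c=1$.

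In case (B), Fact 2.1(ii) and (iii) give a net in $X$ that converges weak\* to $\xi$, along which

$$\limsup\big(g+\|\cdot\|\big)\le g^{**}(\xi)+\|\xi\| .$$

Both $g^{**}$ and the norm are weak\* lower semicontinuous. Hence, along this net, $g$ tends to $-q_0$ and the norm tends to $\|\xi\|$. We can therefore apply Lemma 2.4 to the sets

$$A_j=\{x\in X:g(x)\le-q_0+1/j,\ \tfrac12\|\xi\|\le\|x\|\le2\|\xi\|\}.$$

The resulting sequence $(x_j)$ satisfies (6). Its weak\* cluster points lie outside $X$ and agree with $\xi$ on $\Phi$. Any weak\* cluster point $\delta$ of $(\hat x_j)$ is a positive multiple of one of them, so (7) holds.

*Step 2: reduction to a separable space.* Choose a closed separable subspace $Y$ that contains all $x_j$ and satisfies $\|v_i|_Y\|=\|v_i\|$ for all $i$. Pass to a subsequence along which $\hat v_i\to\nu$ at $\xi$ and on a countable dense subset of $Y$. By (7),

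$$\hat v_i\to n\ \text{ pointwise on }Y,\qquad\langle\hat v_i,\delta\rangle\to0 .\tag{8}$$

It is enough to find a closed convex cone $K\subseteq Y$ such that

$$\inf g(K)\ge\alpha(\delta)-\varepsilon\qquad\text{and}\qquad\liminf_j\operatorname{dist}(x_j,K)=0 .\tag{9}$$

Indeed, every $u\in K^\oplus$ satisfies $g^*(u)\ge-\|u\|\operatorname{dist}(x_j,K)-g(x_j)$, so (6), (7) and (9) imply (5).

Now $\delta\in Y^{**}$, $Y^{**}\cap X=Y$, and $(g|_Y)^*(v_i|_Y)\le g^*(v_i)$. Thus restriction to $Y$ preserves $\alpha(\delta)$, the relations (6) and (8), and the fact that $(v_i)$ escapes. In proving (9), we may therefore assume $X=Y$.

*Step 3: a dual sequence.* If $\delta\in X$, Lemma 2.2 applied to $g^*$ gives $(b_m)$ with $g^*(b_m)\to-\alpha(\delta)$ and $\langle b_m,\delta\rangle\to0$. If $\delta\notin X$, take a constant sequence $(b_m)$ with $g^*(b_m)\le\varepsilon$. Apply Lemma 2.5 to $g^*$, $\delta$, $(v_i)$ and $(b_m)$. By (8), we obtain $(u_i)$ with

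$$\|u_i\|\to\infty,\qquad\hat u_i\to n\ \text{ weak}^*,\qquad\limsup g^*(u_i)\le\varepsilon-\alpha(\delta).\tag{10}$$

The numbers $\langle u_i,\delta\rangle$ are bounded, and they tend to $0$ if $\delta\in X$.

Put $w_i=u_i-\langle u_i,\delta\rangle e_i$, where $e_i\in X^*$ is chosen as follows.

- If $\delta=0$, take $e_i=0$.
- If $\delta\in X\setminus\{0\}$, take a constant sequence with $\langle e_i,\delta\rangle=1$.
- If $\delta\notin X$, let $X_1\subseteq X_2\subseteq\cdots$ be finite-dimensional subspaces with dense union. The norm of $\delta$ on the annihilator $X_i^\perp$ is $\operatorname{dist}(\delta,X_i)\ge\operatorname{dist}(\delta,X)>0$. Hence there is a bounded sequence $e_i\in X_i^\perp$ with $\langle e_i,\delta\rangle=1$. It is weak\* null.

In every case, $(w_i-u_i)$ is bounded and weak\* null, and

$$\langle w_i,\delta\rangle=0,\qquad\|w_i\|\to\infty,\qquad\hat w_i\to n\ \text{ weak}^* .$$

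*Step 4: the cone.* By (6), there are $x_j'$ with $\langle n,x_j'\rangle=0$ and $\|x_j'-x_j\|\to0$. Thus $\lim_i\langle\hat w_i,x_j'\rangle=0$ for every $j$. Since $\inf\|x_j\|>0$, the point $\delta$ is also a weak\* cluster point of $(\hat x_j')$. After passing to a subsequence, $\lim_j\langle w_i,\hat x_j'\rangle=0$ for every $i$.

Lemma 2.6 gives a closed convex cone $K$ with

$$\liminf_j\operatorname{dist}(x_j,K)=0=\liminf_i\operatorname{dist}(w_i,K^\oplus).$$

For $k\in K$,

$$g(k)\ge\langle u_i,k\rangle-g^*(u_i)\ge\langle u_i-w_i,k\rangle-\|k\|\operatorname{dist}(w_i,K^\oplus)-g^*(u_i).$$

Let $i\to\infty$ along a subsequence on which the distance tends to $0$. By (10), $g(k)\ge\alpha(\delta)-\varepsilon$. This proves (9), and hence $\sup_K\Gamma(K)=\kappa$.

**Part III: the characterizations.** The equivalence of (a) and (b) is now clear. For $r\in R\cap\operatorname{dom}f$ and $t\in T\cap\operatorname{dom}f^*$, expanding the definitions gives

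$$F(r,t)+\langle t-y_0^*,r-x_0\rangle=F(r,y_0^*)+F(x_0,t)-\Delta .\tag{11}$$

Both terms on the left are nonnegative. Along minimizing sequences, the right side tends to $\Gamma(K)$. Thus (b) and (c) are equivalent.

If they hold, then (11) gives, for every $r\in R\cap\operatorname{dom}f$,

$$\lim_i\big(F(r,t_i)+\langle t_i-y_0^*,r-x_0\rangle\big)=F(r,y_0^*)-\inf F(R,y_0^*).$$

Taking $r=\bar x$ shows that (i) characterizes the projections. The same formula shows that every projection satisfies (ii). Conversely, (ii) implies that $\bar x$ is a projection, because $F\ge0$. □

**Remark 3.3** (Classical conditions). If $f$ is continuous at $x_0$, then $\mathcal N=\emptyset$. If $F(\cdot,y_0^*)$ has weakly compact sublevel sets, then $\mathcal D=\emptyset$ and $\operatorname{dom}g^{**}\subseteq X$. In either case $\kappa=0$, and identity (1) is classical. Example 4.4 has $\kappa=0$ although both conditions fail.

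**Remark 3.4** (Interior points). In the setting of [2, Theorem 3.1], $\kappa=0$, and both problems have unique solutions $\bar x$ and $\bar t$, which are interior points [2, Fact 2.6]. Take $t_i\equiv\bar t$. Then (i) gives $\nabla f(\bar x)=\bar t$, and (ii) becomes the Pythagorean inequality. The substitution $s=\nabla f^*(t)$ gives the nonconvex characterization of [2,6]. Thus Bauschke's theorem is recovered.

**Remark 3.5** (Convex sets). Inequality (3) applies to the indicator function of $R-x_0$ for any closed convex set $R$ containing $x_0$. The dual objective then contains a support function, in agreement with [2, Remark 3.4]. By Theorem 3.2, admitting all these sets does not increase the worst defect.

**Example 3.6** (Type (B) is needed). Let $Z$ be a Banach space. On $X=\mathbb R\oplus_2Z$, let

$$f(s,z)=s\ln s-s+\tfrac12\|z\|^2\quad(s\ge0),\qquad x_0=(0,z_0),\qquad y_0^*=0,$$

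with $f=+\infty$ for $s<0$. Then $\Delta=1+\frac12\|z_0\|^2$, $\mathcal D=\emptyset$ and $\mathcal N=\{(-1,0)\}$. The points orthogonal to $(-1,0)$ are $(0,\zeta)$ with $\zeta\in Z^{**}$, and

$$-g^{**}(0,\zeta)=\tfrac12\|z_0\|^2-\tfrac12\|z_0+\zeta\|^2 .$$

Hence $\kappa=0$ if $Z$ is reflexive. Otherwise $Z^{**}\setminus Z$ is dense in $Z^{**}$, and $\kappa=\frac12\|z_0\|^2$.

**Remark 3.7** (Scope). Theorem 3.2 does not assert that either infimum is attained. When $\kappa>0$, it does not decide which individual cones satisfy (1). Nor does it prescribe a value of $D_f(\cdot,y_0)$ when $f$ has no subgradient at $y_0$. If one chooses for this purpose a lower semicontinuous convex function with infimum $0$, finite at $x_0$, the theorem applies to that function with $y_0^*=0$.

## 4. Duality in a Euclidean space

We add one assumption to those of Section 3:

- $X$ is a Euclidean space, identified with its dual.

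For orthogonal unit vectors $d$ and $n$, let

$$K_{d,n}=\{sd+tn+z:\ s,t\ge0,\ z\in\{d,n\}^\perp,\ \|z\|^2\le2st\}.$$

This is a rotation of the Lorentz cone, so $K_{d,n}^\oplus=K_{d,n}$. Such cones are a familiar source of duality gaps. The next result shows that they account for the worst case.

**Theorem 4.1** (Lorentz cones are extremal). *The set $\mathcal N$ consists of the unit outer normals to $\operatorname{dom}f$ at $x_0$, and $\mathcal D$ consists of the unit outer normals to $\operatorname{dom}f^*$ at $y_0^*$. For orthogonal $d\in\mathcal D$ and $n\in\mathcal N$,*

$$\Gamma(K_{d,n})=\lim_{\lambda\to\infty}F(x_0+\lambda d,y_0^*)+\lim_{\mu\to\infty}F(x_0,y_0^*+\mu n)-\Delta .\tag{12}$$

*The constant $\kappa$ is the supremum of these numbers, and it is $0$ if there is no such pair. In particular, (1) holds for all closed convex cones if and only if it holds for all the cones $K_{d,n}$.*

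**Proof.** Let $(u_i)$ escape for $g^*$. Dividing $\langle u_i,x\rangle\le g^*(u_i)+g(x)$ by $\|u_i\|$ shows that every cluster point of $(\hat u_i)$ is a unit outer normal to $\operatorname{dom}g$ at $0$.

Conversely, if $n$ is such a normal, then

$$g^*(u+\mu n)=\sup_{x\in\operatorname{dom}g}\big(\langle u+\mu n,x\rangle-g(x)\big)$$

is nonincreasing in $\mu$. Hence $(in)_{i\ge1}$ escapes for $g^*$, and $n\in\mathcal N$. The same argument identifies $\mathcal D$ and shows that $g$ is nonincreasing in every direction $d\in\mathcal D$. Consequently, the right side of (12) is $\alpha(d)+\beta(n)$.

A point $sd+tn+z$ of $K_{d,n}\cap\operatorname{dom}g$ has $t\le0$, which forces $t=0$ and $z=0$. Thus $\inf g(K_{d,n})=\alpha(d)$. Likewise, $\inf g^*(K_{d,n})=\beta(n)$. This proves (12), and the remaining assertions follow from Theorem 3.2. □

For a Legendre function [10, Section 26], the constant $\kappa$ also measures the failure of the interior theory to extend by continuity. Fix $e\in\operatorname{int}\operatorname{dom}f$ and $e^*\in\operatorname{int}\operatorname{dom}f^*$, and put

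$$x_s=(1-s)x_0+se,\qquad y_t^*=(1-t)y_0^*+te^*,\qquad P(s,t)=\inf F(x_s+K,y_t^*).$$

For $s,t\in\,]0,1]$, the number $P(s,t)$ is the ordinary Bregman distance $\min D_f(x_s+K,\nabla f^*(y_t^*))$. The link between gaps and iterated limits used below is known for saddle functions [10, Section 34] and for semidefinite programs [12].

**Corollary 4.2** (Limits from the interior). *Let $f$ be Legendre. For every closed convex cone $K$,*

$$\limsup_{s,t\downarrow0}P(s,t)-\liminf_{s,t\downarrow0}P(s,t)=\Gamma(K).$$

*Hence the limit exists for every $K$ if and only if $\kappa=0$.*

**Proof.** Put $Q(s,t)=\inf F(x_s,y_t^*+K^\oplus)$. By Theorem 4.1,

$$P(s,t)+Q(s,t)=F(x_s,y_t^*)\qquad\text{on }[0,1]^2\setminus\{(0,0)\}.\tag{13}$$

The right side is continuous on $[0,1]^2$, because $f$ and $f^*$ are continuous along segments in their domains. For $r\in R\cap\operatorname{dom}f$,

$$P(s,t)\le F\big((1-s)r+se,y_t^*\big)\to F(r,y_0^*).$$

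Thus $\limsup P\le P(0,0)$.

For fixed $t>0$, the function $Q(\cdot,t)$ is an infimum of continuous functions. So (13) gives $\liminf_{s\downarrow0}P(s,t)\ge P(0,t)$. Also, $P(0,t)-f^*(y_t^*)$ is finite and concave on $[0,1]$, so $\liminf_{t\downarrow0}P(0,t)\ge P(0,0)$. Hence $\limsup P=P(0,0)$.

By symmetry, $\limsup Q=Q(0,0)$. Now (13) gives $\liminf P=\Delta-Q(0,0)$. □

Finally, let $\omega$ be a Legendre function on $\mathbb R$, and consider

$$f(x)=\sum_{j=1}^m\omega(x_j)\ \text{ on }\mathbb R^m,\qquad\text{or}\qquad f(x)=\operatorname{tr}\omega(x)\ \text{ on the symmetric }m\times m\text{ matrices}.$$

Both functions are Legendre, and $f^*$ is formed from $\omega^*$ in the same way [9]. We identify $\mathbb R^m$ with the diagonal matrices.

If $\operatorname{dom}\omega$ or $\operatorname{dom}\omega^*$ is open, then $\kappa=0$ at every pair. Otherwise each domain contains an endpoint. Essential smoothness at these endpoints forces the domains to be oppositely directed half-lines. After a reflection, a translation and the addition of a linear function, we have

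$$\operatorname{dom}\omega=[0,+\infty[\qquad\text{and}\qquad\operatorname{dom}\omega^*=\,]-\infty,0].\tag{14}$$

**Corollary 4.3** (Separable and trace functions). *Assume (14). Consider orthogonal unit vectors $v\in\ker y_0^*$ and $w\in\ker x_0$, restricted to coordinate vectors in the separable case. Let $x_E$ and $y_E^*$ be the compressions of $x_0$ and $y_0^*$ to $E=\{v,w\}^\perp$. Then*

$$\kappa=\sup_{v,w}\big(\operatorname{tr}\omega(x_E)+\operatorname{tr}\omega^*(y_E^*)-\langle y_E^*,x_E\rangle\big),\tag{15}$$

*with $\kappa=0$ if there is no such pair.*

*Consequently, for an arbitrary Legendre function $\omega$ on $\mathbb R$, identity (1) holds for all $(x_0,y_0^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$ and all closed convex cones if and only if $m\le2$, or $\operatorname{dom}\omega$ is open, or $\operatorname{dom}\omega^*$ is open.*

**Proof.** The outer normals in Theorem 4.1 are the matrices $d\succeq0$ with range in $\ker y_0^*$, and $n\preceq0$ with range in $\ker x_0$. They are orthogonal exactly when their ranges are.

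Such a $d$ is a sum of normals of rank one, and $g$ is nonincreasing along each summand. Replacing $d$ by one summand therefore cannot decrease $\alpha(d)$, and it preserves orthogonality to $n$. The same holds for $n$ and $\beta(n)$. So it suffices to take $d=vv^{\mathsf T}$ and $n=-ww^{\mathsf T}$.

As $\lambda\to\infty$, one eigenvalue of $x_0+\lambda vv^{\mathsf T}$ tends to $+\infty$, and the others tend to those of the compression of $x_0$ to $v^\perp$. This follows by block inversion of $I+x_0+\lambda vv^{\mathsf T}$. Since $x_0w=0$, that compression is $0\oplus x_E$. As $\omega(+\infty)=-\omega^*(0)$, we get

$$f(x_0+\lambda d)\to-\omega^*(0)+\omega(0)+\operatorname{tr}\omega(x_E).$$

Similarly,

$$f^*(y_0^*+\mu n)\to-\omega(0)+\omega^*(0)+\operatorname{tr}\omega^*(y_E^*).$$

Also $\langle y_0^*,d\rangle=\langle n,x_0\rangle=0$ and $\langle y_0^*,x_0\rangle=\langle y_E^*,x_E\rangle$. Substitution in (12) gives (15).

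If $m\le2$, then (15) gives $\kappa=0$. If $m\ge3$ and $x_0=y_0^*=0$, it gives $\kappa=(m-2)\big(\omega(0)-\inf\omega\big)>0$. □

**Example 4.4** (Both points on the boundary). Let $\omega(s)=s-\sqrt{s^2+2s}$ for $s\ge0$, and $\omega(s)=+\infty$ for $s<0$. Then $\omega^*(t)=1+\omega(-t)$, so (14) holds. For $m\ge2$ and $x_0=y_0^*=0$, both families have

$$\Delta=m\qquad\text{and}\qquad\kappa=m-2 .$$

For $m=2$, the duality holds for every closed convex cone. This includes the cones $K_{d,n}$ in (12), for which $R$ misses $\operatorname{int}\operatorname{dom}f$ and $T$ misses $\operatorname{int}\operatorname{dom}f^*$. For $m\ge3$, the worst defect lies strictly between $0$ and $\Delta$.

**Remark 4.5** (Affine subspaces). Cones cannot be replaced by subspaces in the equality $\sup_K\Gamma(K)=\kappa$. Rockafellar's monotropic duality theorem [11, Chapter 11] states that a feasible problem of minimizing a separable closed proper convex function over a subspace of $\mathbb R^m$ has no duality gap. In the separable case of Example 4.4 with $m\ge3$, every subspace therefore has defect $0$, while a Lorentz cone has defect $m-2$.
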